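\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\tr}{tr}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\tA}{\tilde{A}}
\newcommand{\ts}{\theta_{\star}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\alg}{Approx-DisKernelUCB}

\begin{document}

\title{A Short Analysis of Communication Efficient\\ Distributed Kernelized Contextual Bandits}
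\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the guarantee of Li, Wang, Wang and Wang for distributed kernelized contextual bandits. Their algorithm lets $N$ clients attain $O(\sqrt{NT}\gamma_{NT})$ regret over $T$ rounds while exchanging $\tilde O(N^{2}\gamma_{NT}^{3})$ scalars, where $\gamma_{NT}$ is the maximum information gain. The existing proof imports a spectral approximation theorem for leverage score sampling, tracks how the approximation decays between synchronizations, and treats good and bad epochs separately. We give a short, self-contained proof for the same algorithm and parameters that needs none of these steps. It bounds only the part of the data orthogonal to the Nystr\"om dictionary, for which Jensen's inequality replaces matrix concentration. One potential inequality then controls both the regret and the number of synchronizations.
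\end{abstract}

\section{Introduction}

In distributed bandit learning, $N$ clients face the same unknown reward function and pool their observations through a server. The aim is to match the regret of a single learner who sees all $NT$ observations, while transmitting far less than the data itself. For linear rewards it is enough to exchange sufficient statistics occasionally \cite{wang}. For rewards in a reproducing kernel Hilbert space (RKHS), these statistics may be infinite dimensional. Li, Wang, Wang and Wang \cite{li22} overcame this with \alg{}, which projects the data onto the span of a small, randomly sampled dictionary. Their main theorem bounds its regret and communication cost in terms of the maximum information gain.

The proof of that theorem has many parts. It takes from \cite{bkb,bbkb} the spectral accuracy of a reweighted dictionary, its consequences for projections and variances, and a bound on variance ratios. It then bounds the loss of accuracy caused by local updates, and builds a reordered filtration for each client. The regret is split between good and bad epochs, which requires a determinant-ratio inequality for kernels. A further argument counts the synchronizations.

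In this paper we prove the theorem from first principles, using three observations.
\begin{enumerate}
\item The algorithm uses only the \emph{span} of its dictionary. It therefore suffices to show that the data are small in every direction orthogonal to this span. This one-sided statement involves no importance weights, and follows from two applications of Jensen's inequality. Local updates then cost one use of the Cauchy--Schwarz inequality.
\item With threshold $1/N$, all the clients together accumulate only a constant amount of variance in \emph{every} epoch. No epoch needs separate treatment, and one inequality bounds both the total variance and the number of epochs.
\item Once a client and an epoch number are fixed, the client's dataset is a predictable subsequence of the data in their true order. The ordinary self-normalized bound therefore applies.
\end{enumerate}
Beyond basic linear algebra and probability, the only result used without proof is Ville's maximal inequality. In particular, the sampling guarantee that \cite{li22} imports is replaced by a lemma proved here in full.

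\section{Related Works}

Confidence ellipsoids based on self-normalized martingales, and log-determinant potentials for rarely updated models, were developed for linear bandits by Abbasi-Yadkori et al.\ \cite{oful}. Kernel versions of the self-normalized bound appear in \cite{chowdhury,whitehouse}. Our Lemma~\ref{lem:selfnorm} is this known result, and we repeat its standard proof for completeness.

In the distributed setting, the split into good and bad epochs comes from Wang et al.\ \cite{wang}. He et al.\ \cite{he} pointed out that data-dependent communication obstructs the usual martingale argument. For asynchronous linear bandits they combined local and global concentration, and used a small per-client threshold to compare local and global covariances. Our second observation is of the same kind. Later work on distributed kernel bandits has studied other algorithms, based on asynchronous communication \cite{li23} or on uniform sampling with shared randomness \cite{pavlovic}. We know of no proof of the theorem of \cite{li22} other than the original one.

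The closest technical work concerns Nystr\"om approximation. Ridge leverage score sampling is known to leave a small residual in operator norm \cite{alaoui,musco}, and the usual proof applies a matrix Bernstein inequality to the reweighted sample. Calandriello et al.\ \cite{bkb,bbkb} brought this method to bandits. The resampling scheme, the induction over successive dictionaries, the control of a batch by its sum of frozen variances, and the error decomposition in Eq~\eqref{eq:error} all come from their work. Zenati et al.\ \cite{zenati} expressed the confidence radius directly through the residual norm. What we add on this side is the direct proof of Lemma~\ref{lem:sampling}. Its trace exponential potential is borrowed from Ahlswede and Winter \cite{aw}, but we evaluate it on a shrinking subspace, and need neither the Golden--Thompson inequality nor Lieb's theorem. For randomly pivoted Cholesky, which is a different and adaptive sampling rule, operator norm bounds were recently given in \cite{epperly,crpc}. The latter paper also uses a trace inequality for a convex function of the residual.

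\section{Preliminaries}

This section fixes the problem of \cite{li22} and our notation.

\subsection{Distributed Kernelized Contextual Bandit Problem}

There are $n=NT$ time steps, and the $N$ clients act in turn. At step $t$, client $i_t$ receives a set $\cA_t\subseteq\cA\subseteq\bR^{d}$, which may depend on the past. It picks $\bx_t\in\cA_t$ and observes a reward $y_t$. All messages pass through a central server.

\paragraph{Kernelized Reward Function}
Let $\phi:\cA\to\cH$ be the feature map of a kernel $k$, with $L=\sup_{\bx\in\cA}\norm{\phi(\bx)}\in(0,\infty)$. Writing $\phi_t=\phi(\bx_t)$, the reward is $y_t=\phi_t^{\top}\ts+\eta_t$ for an unknown $\ts\in\cH$. Let $\cF_{t-1}$ be generated by everything that happens before $\eta_t$ is drawn, including $\bx_t$. The noise is conditionally $R$-sub-Gaussian (see also Remark~\ref{rmk:conv}):
\begin{equation}\label{eq:noise}
\bE[e^{z\eta_t}\mid\cF_{t-1}]\le e^{z^{2}R^{2}/2}\qquad\text{for all }z\in\bR.
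\end{equation}

\paragraph{Regret and Communication Cost}
The regret is $R_{NT}=\sum_{t\le n}r_t$, with $r_t=\max_{\bx\in\cA_t}(\phi(\bx)-\phi_t)^{\top}\ts$. The communication cost $C_{NT}$ counts all transmitted scalars.

\subsection{Notation}

Fix a regularization parameter $\lambda>0$, and put $\kappa=3+L^{2}/\lambda$ and $\norm{v}_M^{2}=v^{\top}Mv$. For $J\subseteq[n]$, let
\[
G_J=\sum_{s\in J}\phi_s\phi_s^{\top},\qquad A_J=\lambda I+G_J,\qquad \xi_J=\sum_{s\in J}\eta_s\phi_s,\qquad \Gamma_J=\ln\det(I+G_J/\lambda).
\]
Since $G_J$ has finite rank, all traces and determinants below are finite dimensional. The maximum information gain $\gamma=\gamma_{NT}$ is the supremum of $\frac12\ln\det(I+K/\lambda)$ over the kernel matrices $K$ of $n$ arms, repetitions allowed. Hence
\begin{equation}\label{eq:gamma}
\Gamma_J\le2\gamma\quad\text{for all }J\subseteq[n],\qquad \ln(1+nL^{2}/\lambda)\le2\gamma,
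\end{equation}
where the second bound comes from repeating one arm $n$ times.

\section{Approximated Distributed Kernel UCB}

We first recall \alg{} in operator form, and then state its guarantees.

\subsection{Algorithm}

Let $t_1<\dots<t_B$ be the synchronization times, and set $t_0=0$ and $t_p=n$ for $p>B$. For $0\le p\le B$, \emph{epoch} $p$ consists of the steps $t_p<t\le t_{p+1}$. During this epoch the clients share a dictionary $\cS_p\subseteq[t_p]$. Let $P_p$ be the orthogonal projection onto the span of $\{\phi_s\}_{s\in\cS_p}$, and let $Q_p=I-P_p$. We write $G_p,A_p,\Gamma_p$ for the quantities above with $J=[t_p]$, and define
\[
\tA_p=\lambda I+P_pG_pP_p .
\]

\paragraph{Arm Selection}
At step $t$ of epoch $p$, the active client's model is built from the synchronized data and its own, that is, from $\cD_t=\{s<t: s\le t_p\text{ or }i_s=i_t\}$. It plays
\begin{equation}\label{eq:ucb}
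\bx_t\in\argmax_{\bx\in\cA_t}\ \phi(\bx)^{\top}\tilde\theta_t+\alpha\norm{\phi(\bx)}_{V_t^{-1}},
\qquad V_t=\lambda I+P_pG_{\cD_t}P_p,\quad \tilde\theta_t=V_t^{-1}P_p\sum_{s\in\cD_t}y_s\phi_s .
\end{equation}

\paragraph{Communication Protocol}
Each client adds up the \emph{frozen variances} $w_t=\norm{\phi_t}^{2}_{\tA_p^{-1}}$ of its own steps in the current epoch. It calls a synchronization when the sum exceeds a threshold $D$, as shown in Algorithm~\ref{alg:main}. The projected statistics in line 7 are sent in Nystr\"om coordinates, as a square matrix and a vector of dimension $|\cS_{p+1}|$. A synchronization with a dictionary of size at most $m$, where $m\ge1$, thus costs $O(Nm(m+d))$ scalars.

\begin{algorithm}[ht]
\caption{\alg{} \cite{li22}}\label{alg:main}
\begin{algorithmic}[1]
\STATE Start with $p=0$ and $\cS_0=\emptyset$
\FOR{$t=1,\dots,n$}
\STATE Client $i_t$ plays the arm in Eq~\eqref{eq:ucb} and observes $y_t$
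\IF{$\sum_{t_p<s\le t,\ i_s=i_t}w_s>D$}
\STATE Each $s\le t$ is put in $\cS_{p+1}$ by its owner, independently, with probability $\min(1,\bar q\norm{\phi_s}^{2}_{\tA_p^{-1}})$
\STATE The server collects and broadcasts the sampled points
\STATE Clients upload their shares of $P_{p+1}G_{[t]}P_{p+1}$ and $P_{p+1}\sum_{s\le t}y_s\phi_s$, and receive the sums
\STATE Set $t_{p+1}=t$ and increase $p$ by one
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Parameters}
We keep the choices of \cite{li22}.\footnote{We correct two misprints. The radius displayed in their confidence lemma omits the ``$1+$'' in $1+\rho D$, which is present in their proofs. Their initial variance omits the factor $1/\lambda$ given by their general formula.} For $\delta\in(0,1)$, $\epsilon\in(0,1/3)$ and $\rho=\frac{1+\epsilon}{1-\epsilon}$, they are
\begin{equation}\label{eq:param}
D=\frac1N,\qquad \bar q=\frac{6\rho}{\epsilon^{2}}\ln\frac{4n}{\delta},\qquad
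\alpha=(1+\beta)\sqrt\lambda\norm{\ts}+2R\sqrt{\ln(N/\delta)+\gamma},
\end{equation}
where $\beta=(\frac{1}{1+\rho D}-\epsilon)^{-1/2}$. All that we use about $\bar q$ and $\beta$ is
\begin{equation}\label{eq:facts}
\bar q\ge12\ln(4n/\delta),\qquad 1+D\le\beta^{2}\le 2/(1-3\epsilon).
\end{equation}

\subsection{Theoretical Analysis}

Let $W_p$ be the sum of $w_t$ over epoch $p$. Before the last step of an epoch, each client's sum is at most $1/N$, and the last step adds at most $L^{2}/\lambda$. An epoch ends in a synchronization only if some client's sum exceeds $1/N$. Therefore
\begin{equation}\label{eq:trigger}
W_p\le1+L^{2}/\lambda=\kappa-2\quad(p\le B),\qquad W_p>1/N\quad(p<B).
\end{equation}
The first lemma says that little of the data lies outside the span of the dictionary.

\begin{lemma}[Residual and Size of the Dictionary]\label{lem:dict}
There is an event $\cE$ of probability at least $1-\delta/2$ on which, for all $p\le B$ and $v\in\cH$,
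\[
\text{\rm(i)}\ \ \norm{Q_pv}_{G_p}^{2}\le\tfrac\lambda2\norm v^{2},\qquad
\text{\rm(ii)}\ \ \tfrac12A_p\preceq\tA_p\preceq2A_p,\qquad
\text{\rm(iii)}\ \ |\cS_p|\le2\bar q(4\gamma+\kappa).
\]
\end{lemma}

Part (ii) lets us charge the frozen variances to the information gain.

\begin{lemma}[Total Variance and Number of Epochs]\label{lem:potential}
On $\cE$, we have $\sum_{t\le n}w_t\le2\kappa\gamma$ and $B\le6N\gamma$.
\end{lemma}

Part (i) bounds the bias caused by the projection, which leads to the confidence ellipsoid.

\begin{lemma}[Confidence Ellipsoid]\label{lem:conf}
Suppose $\gamma\ge4$. With probability at least $1-\delta$, the event $\cE$ holds and $\norm{\tilde\theta_t-\ts}_{V_t}\le\alpha$ for all $t\le n$.
\end{lemma}

These lemmas give the main theorem of \cite{li22}, with no restriction on $\gamma$.

\begin{theorem}[Regret and Communication Cost]\label{thm:main}
With the parameters in Eq~\eqref{eq:param}, Algorithm~\ref{alg:main} satisfies, with probability at least $1-\delta$,
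\begin{align*}
R_{NT}&\le17\alpha\sqrt{\kappa NT\gamma_{NT}}=O\bigl(\sqrt{NT}(\norm{\ts}\sqrt{\gamma_{NT}}+\gamma_{NT})\bigr),\\
C_{NT}&=O\bigl(N^{2}\gamma_{NT}^{2}\,\bar q\,(\bar q\gamma_{NT}+d)\bigr)=\tilde O\bigl(N^{2}\gamma_{NT}^{3}\bigr).
\end{align*}
The constants in $O$ depend only on $\epsilon,\delta,\lambda,L,R$. The notation $\tilde O$ also hides $d$ and $\bar q=O(\ln(4NT/\delta))$.
\end{theorem}

\begin{proof}[Proof Sketch]
Optimism and Lemma~\ref{lem:conf} give $r_t\le2\alpha\sqrt{w_t}$, and Lemma~\ref{lem:potential} bounds the sum. If $\gamma<4$, the trivial bound $r_t\le2L\norm{\ts}$ is already enough. There are at most $6N\gamma$ synchronizations, each with a dictionary of size $O(\bar q\gamma)$. Appendices~\ref{app:tech}--\ref{app:main} contain the complete proofs.
\end{proof}

\begin{remark}\label{rmk:conv}
Our statement makes two conventions of \cite{li22} explicit. First, they write $O(N^{2}\gamma_{NT}^{3})$ for the communication cost. Their bound on the dictionary size is also a high-probability bound proportional to $\bar q$, so their notation hides the same factors as our $\tilde O$. Second, they state sub-Gaussianity given the active client's own history, in order to exclude dependence on data that have not been communicated. Their proof then uses it given other clients' data as well. Noise that depends on the past only through the client's own history and arm satisfies Eq~\eqref{eq:noise}. Appendix~\ref{app:examples} shows that the theorem fails if the logarithmic factor is dropped, or if only the local condition is assumed.
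\end{remark}

\section{Conclusion}

We derived the guarantee of \alg{} from a one-sided sampling lemma, one potential inequality and the standard self-normalized bound. The round-robin order, which the original proof uses in bad epochs, plays no role here. Theorem~\ref{thm:main} therefore holds for any $\cF_{t-1}$-measurable choice of $i_t$, provided that all clients join each synchronization. We have not addressed the question in \cite{li22} of whether fewer than $O(N\gamma_{NT})$ synchronizations suffice.

\begin{thebibliography}{99}
\small
\bibitem{oful} Y. Abbasi-Yadkori, D. P\'al, and C. Szepesv\'ari. Improved algorithms for linear stochastic bandits. In \emph{NeurIPS}, 2011.
\bibitem{aw} R. Ahlswede and A. Winter. Strong converse for identification via quantum channels. \emph{IEEE Transactions on Information Theory}, 48(3):569--579, 2002.
\bibitem{bkb} D. Calandriello, L. Carratino, A. Lazaric, M. Valko, and L. Rosasco. Gaussian process optimization with adaptive sketching: Scalable and no regret. In \emph{COLT}, 2019.
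\bibitem{bbkb} D. Calandriello, L. Carratino, A. Lazaric, M. Valko, and L. Rosasco. Near-linear time Gaussian process optimization with adaptive batching and resparsification. In \emph{ICML}, 2020.
\bibitem{chowdhury} S. R. Chowdhury and A. Gopalan. On kernelized multi-armed bandits. In \emph{ICML}, 2017.
\bibitem{alaoui} A. El Alaoui and M. W. Mahoney. Fast randomized kernel methods with statistical guarantees. arXiv:1411.0306, 2014.
\bibitem{epperly} E. N. W. Epperly. A new analysis of the randomly pivoted Cholesky algorithm. arXiv:2608.20633, 2026.
\bibitem{he} J. He, T. Wang, Y. Min, and Q. Gu. A simple and provably efficient algorithm for asynchronous federated contextual linear bandits. In \emph{NeurIPS}, 2022.
\bibitem{crpc} \emph{Kernel interpolation with continuous randomly pivoted Cholesky}. Preprint, arXiv:2612.40473.
\bibitem{li22} C. Li, H. Wang, M. Wang, and H. Wang. Communication efficient distributed learning for kernelized contextual bandits. In \emph{NeurIPS}, 2022. arXiv:2206.04835.
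\bibitem{li23} C. Li, H. Wang, M. Wang, and H. Wang. Learning kernelized contextual bandits in a distributed and asynchronous environment. In \emph{ICLR}, 2023.
\bibitem{musco} C. Musco and C. Musco. Recursive sampling for the Nystr\"om method. In \emph{NeurIPS}, 2017.
\bibitem{pavlovic} N. Pavlovic, S. Salgia, and Q. Zhao. Order-optimal regret in distributed kernel bandits using uniform sampling with shared randomness. arXiv:2402.13182, 2024.
\bibitem{wang} Y. Wang, J. Hu, X. Chen, and L. Wang. Distributed bandit learning: Near-optimal regret with efficient communication. In \emph{ICLR}, 2020.
\bibitem{whitehouse} J. Whitehouse, Z. S. Wu, and A. Ramdas. On the sublinear regret of GP-UCB. arXiv:2307.07539, 2023.
\bibitem{zenati} H. Zenati, A. Bietti, E. Diemert, J. Mairal, M. Martin, and P. Gaillard. Efficient kernel UCB for contextual bandits. In \emph{AISTATS}, 2022.
\end{thebibliography}

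\appendix

\section{Technical Lemmas}\label{app:tech}

\begin{lemma}[Sampling]\label{lem:sampling}
Let $\psi_1,\dots,\psi_m\in\cH$ and $b>0$. Let $\cS$ contain each $s\in[m]$ independently with probability $\min(1,\norm{\psi_s}^{2})$. With probability at least $1-(m+1)e^{-b}$,
\begin{enumerate}
\item[\rm(a)] $\sum_{s\le m}(\psi_s^{\top}v)^{2}\le b\norm v^{2}$ for every $v$ orthogonal to $\{\psi_s\}_{s\in\cS}$;
\item[\rm(b)] $|\cS|\le2\sum_{s\le m}\norm{\psi_s}^{2}+b$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\bE e^{|\cS|}\le\prod_s(1+2\norm{\psi_s}^{2})\le\exp(2\sum_s\norm{\psi_s}^{2})$, Markov's inequality shows that (b) fails with probability at most $e^{-b}$.

For (a) we may assume $\norm{\psi_s}\le1$: a longer vector is always sampled, so normalizing it changes neither the law of $\cS$ nor the claim. We may also assume that $v$ lies in $U_0=\mathrm{span}(\psi_1,\dots,\psi_m)$. Let $U_s$ be the subspace of $U_0$ orthogonal to the vectors sampled among the first $s$. Let $M_s$ be the symmetric operator \emph{on $U_s$} with quadratic form $v\mapsto\sum_{r\le s}(\psi_r^{\top}v)^{2}$, and let $F_s=\tr e^{M_s}$. We show that $F_s$ is a supermartingale. Since $F_0=\dim U_0\le m$, it follows that $F_m\le e^{b}$ except with probability $me^{-b}$. In that case all eigenvalues of $M_m$ are at most $b$, which is (a).

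Condition on the first $s-1$ draws. If $\psi_s$ is orthogonal to $U_{s-1}$, then $F_s=F_{s-1}$. Otherwise write its projection onto $U_{s-1}$ as $\sqrt a\,u$, where $\norm u=1$ and $0<a\le\norm{\psi_s}^{2}$. Put
\[
X=M_{s-1}+a\,uu^{\top},\qquad c=u^{\top}e^{X}u>0 .
\]
We use Jensen's inequality in the form $\exp(h^{\top}Yh)\le h^{\top}e^{Y}h$, for symmetric $Y$ and unit $h$. Applying it to $Y=M_{s-1}$ and an orthonormal eigenbasis $(h_j)$ of $X$, with eigenvalues $\mu_j$, gives
\[
F_{s-1}\ \ge\ \sum_je^{\mu_j-a(u^{\top}h_j)^{2}}\ \ge\ \sum_je^{\mu_j}\bigl(1-a(u^{\top}h_j)^{2}\bigr)\ =\ \tr e^{X}-ac .
\]
If $s\notin\cS$, then $M_s=X$ and $F_s=\tr e^{X}$. If $s\in\cS$, then $U_s=U_{s-1}\cap u^{\perp}$, so an orthonormal eigenbasis $(g_j)$ of $M_s$ together with $u$ is an orthonormal basis of $U_{s-1}$. Jensen's inequality with $Y=X$ then gives
\[
F_s=\sum_j\exp(g_j^{\top}Xg_j)\ \le\ \sum_jg_j^{\top}e^{X}g_j\ =\ \tr e^{X}-c .
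\]
The second case has probability at least $a$. Hence the conditional mean of $F_s$ is at most $\tr e^{X}-ac\le F_{s-1}$.
\end{proof}

\begin{lemma}[Self-Normalized Bound \cite{oful,chowdhury,whitehouse}]\label{lem:selfnorm}
Let $J\subseteq[n]$ be a random set with $\{s\in J\}\in\cF_{s-1}$ for every $s$, and let $J_t=J\cap[t]$. For $\delta'\in(0,1)$, with probability at least $1-\delta'$,
\[
\norm{\xi_{J_t}}^{2}_{A_{J_t}^{-1}}\le2R^{2}\bigl(\gamma+\ln(1/\delta')\bigr)\qquad\text{for all }t\le n .
\]
\end{lemma}

\begin{proof}
Let $\nu_t$ be the Gaussian law with mean zero and covariance $I/\lambda$ on $\mathrm{span}(\phi_1,\dots,\phi_t)$. Completing the square gives
\[
Z_t:=\int\prod_{s\in J_t}\exp\Bigl(\frac{\eta_s\phi_s^{\top}g}{R}-\frac{(\phi_s^{\top}g)^{2}}{2}\Bigr)\nu_t(dg)
=\exp\Bigl(\frac{1}{2R^{2}}\norm{\xi_{J_t}}^{2}_{A_{J_t}^{-1}}-\frac{\Gamma_{J_t}}{2}\Bigr).
\]
The law $\nu_t$ is $\cF_{t-1}$-measurable and projects onto $\nu_{t-1}$. By Fubini's theorem and Eq~\eqref{eq:noise}, $Z_t$ is thus a nonnegative supermartingale with $Z_0=1$. Ville's inequality states that such a process ever exceeds $1/\delta'$ with probability at most $\delta'$. Finally, $\Gamma_{J_t}\le2\gamma$.
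\end{proof}

\section{Proof of Lemma~\ref{lem:dict}}

When synchronization $p+1$ is called, condition on the past and apply Lemma~\ref{lem:sampling} with $b=\bar q/6$ and $\psi_s=\sqrt{\bar q}\,\tA_p^{-1/2}\phi_s$ for $s\le t_{p+1}$. Let $\cE$ be the event that its conclusions hold at every synchronization. There are at most $n$ of these, so by Eq~\eqref{eq:facts}, $\cE$ fails with probability at most $n(n+1)e^{-\bar q/6}\le\delta/2$. The rest of the argument is deterministic on $\cE$.

\paragraph{Residual}
All three claims are trivial for $p=0$. Assume (ii) for some $p<B$, and abbreviate $G=G_{p+1}$, $P=P_{p+1}$, $Q=Q_{p+1}$. The vector $\tA_p^{1/2}Qv$ is orthogonal to every sampled $\psi_s$. Part (a) of Lemma~\ref{lem:sampling} and $\tA_p\preceq2A_p\preceq2A_{p+1}$ therefore give
\[
\norm{Qv}_G^{2}\le\tfrac16\norm{Qv}_{\tA_p}^{2}\le\tfrac13\bigl(\lambda\norm{v}^{2}+\norm{Qv}_G^{2}\bigr),
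\]
which rearranges to (i) for $p+1$. Next, $\norm v_G$ and $\norm{Pv}_G$ differ by at most $\norm{Qv}_G$, so (i) implies
\[
\norm v_G^{2}\le2\norm{Pv}_G^{2}+\lambda\norm v^{2},\qquad \norm{Pv}_G^{2}\le2\norm v_G^{2}+\lambda\norm v^{2}.
\]
Adding $\lambda\norm v^{2}$ to both sides of each inequality gives (ii) for $p+1$, and closes the induction.

\paragraph{Size}
By (ii) and the inequality $z/(1+z)\le\ln(1+z)$ for the eigenvalues of $G_p/\lambda$,
\[
\sum_{s\le t_{p+1}}\norm{\phi_s}^{2}_{\tA_p^{-1}}\le2\tr(G_pA_p^{-1})+W_p\le2\Gamma_p+W_p\le4\gamma+\kappa-2 .
\]
Part (b) of Lemma~\ref{lem:sampling} now gives (iii) for $p+1$.\qed

\section{Proof of Lemma~\ref{lem:potential}}

Let $M=A_p^{-1/2}(G_{p+1}-G_p)A_p^{-1/2}\succeq0$. Lemma~\ref{lem:dict}(ii) gives $\tr M\ge W_p/2$. Hence
\[
\Gamma_{p+1}-\Gamma_p=\ln\det(I+M)\ge\ln(1+\tr M)\ge\ln(1+W_p/2)\ge\frac{W_p}{2+W_p},
\]
and summing over the epochs yields
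\[
\sum_{p=0}^{B}\frac{W_p}{2+W_p}\le2\gamma .
\]
By Eq~\eqref{eq:trigger}, every term is at least $W_p/\kappa$, and every term with $p<B$ is at least $1/(2N+1)\ge1/(3N)$. These two bounds give the two claims.\qed

\section{Proof of Lemma~\ref{lem:conf}}

Fix a step $t$ in epoch $p$. Write $v=\tilde\theta_t-\ts$, and drop the subscripts of $V_t,P_p,Q_p,G_{\cD_t},A_{\cD_t},\xi_{\cD_t}$. By Eq~\eqref{eq:ucb}, we have $Vv=PGQ\ts-\lambda\ts+P\xi$. Each of $\norm{Pv}_G$, $\sqrt\lambda\norm v$ and $\norm{Pv}_A$ is at most $\norm v_V$. Taking the inner product with $v$ and applying Cauchy--Schwarz to the three terms thus gives
\begin{equation}\label{eq:error}
\norm v_V\le\norm{Q\ts}_G+\sqrt\lambda\norm{\ts}+\norm{\xi}_{A^{-1}} .
\end{equation}

\paragraph{Bounding the bias}
For a local point $s\in\cD_t$ with $s>t_p$, Cauchy--Schwarz and $PQ=0$ give $(\phi_s^{\top}Q\ts)^{2}\le w_s\norm{Q\ts}^{2}_{\tA_p}=w_s\lambda\norm{Q\ts}^{2}$. These $w_s$ sum to at most $D$, because the client has not yet called a synchronization. Lemma~\ref{lem:dict}(i) covers the points $s\le t_p$. So on $\cE$,
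\[
\norm{Q\ts}_G^{2}\le(\tfrac12+D)\lambda\norm{\ts}^{2}\le\beta^{2}\lambda\norm{\ts}^{2}.
\]

\paragraph{Bounding the noise}
For each client $i$ and each integer $0\le j\le6N\gamma$, let $J^{i,j}=\{s\in[n]:s\le t_j\text{ or }i_s=i\}$. The event $s\le t_j$ says that fewer than $j$ synchronizations precede step $s$, so it lies in $\cF_{s-1}$. Apply Lemma~\ref{lem:selfnorm} to all these sets with $\delta'=e^{-\gamma}\delta^{2}/N^{2}$. As $\gamma\ge4$, the total failure probability is at most
\[
N(1+6N\gamma)\delta'\le(1+6\gamma)e^{-\gamma}\delta^{2}\le25e^{-4}\delta^{2}<\delta/2 .
\]
On $\cE$, Lemma~\ref{lem:potential} gives $p\le6N\gamma$, and $\cD_t=J^{i_t,p}\cap[t-1]$. Thus with probability at least $1-\delta$, the event $\cE$ holds and $\norm{\xi}_{A^{-1}}\le2R\sqrt{\gamma+\ln(N/\delta)}$ at every step. Substituting both bounds into Eq~\eqref{eq:error} gives $\norm v_V\le\alpha$.\qed

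\section{Proof of Theorem~\ref{thm:main}: Regret and Communication Cost}\label{app:main}

\subsection{Regret Analysis}

Suppose $\gamma\ge4$, and work on the event of Lemma~\ref{lem:conf}. The index in Eq~\eqref{eq:ucb} then lies between $\phi(\bx)^{\top}\ts$ and $\phi(\bx)^{\top}\ts+2\alpha\norm{\phi(\bx)}_{V_t^{-1}}$ for every arm. Since $\bx_t$ maximizes it and $V_t\succeq\tA_p$, we get $r_t\le2\alpha\norm{\phi_t}_{V_t^{-1}}\le2\alpha\sqrt{w_t}$. By Cauchy--Schwarz and Lemma~\ref{lem:potential},
\[
R_{NT}\le2\alpha\Bigl(n\sum_{t\le n}w_t\Bigr)^{1/2}\le2\alpha\sqrt{2\kappa n\gamma}.
\]
If $\gamma<4$, then Eq~\eqref{eq:gamma} and convexity give $nL^{2}/\lambda\le e^{2\gamma}-1\le\frac{e^{8}-1}{4}\gamma\le28^{2}\gamma$. Since $\alpha\ge2\sqrt\lambda\norm{\ts}$, we always have $R_{NT}\le2nL\norm{\ts}\le28\alpha\sqrt{n\gamma}$ in this case.

As $\kappa\ge3$, both bounds are at most $17\alpha\sqrt{\kappa n\gamma}$. Finally, Eq~\eqref{eq:gamma} gives $1+\ln N=O(\gamma)$, so $\alpha=O(\norm{\ts}+\sqrt\gamma)$ by Eq~\eqref{eq:facts}.

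\subsection{Communication Cost Analysis}

On $\cE$ there are at most $6N\gamma$ synchronizations, and each dictionary has size at most $m=2\bar q(4\gamma+\kappa)=O(\bar q\gamma)$. Each synchronization costs $O(Nm(m+d))$ scalars, so $C_{NT}=O(N^{2}\gamma^{2}\bar q(\bar q\gamma+d))$.\qed

\section{Examples for Remark~\ref{rmk:conv}}\label{app:examples}

The proof does not use these examples. They show that the conventions in Remark~\ref{rmk:conv} are needed for the theorem to be true.

\paragraph{The logarithmic factor}
Take $N=\lambda=1$ and $m$ arms with orthonormal features. Offer each arm alone $r=\lfloor\ln m\rfloor$ times, so that $T=mr$ and $\gamma=\frac m2\ln(1+r)$. Since $\tA_p\preceq(1+r)I$, every arm has frozen variance at least $1/(1+r)\ge1/\bar q$. Hence $\cS_p=[t_p]$, and no epoch is longer than $r+2$ steps. The protocol then sends $\Omega(m^{3}r^{2})$ scalars. For fixed $\epsilon$ and $\delta$, the ratio $C_{NT}/\gamma^{3}$ is therefore $\Omega(\bar q^{2}/\ln^{3}\bar q)$, which is unbounded as $m\to\infty$.

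\paragraph{The noise condition}
Take $\phi(x)=x$ on $\cA=\{0,1\}$, with $\lambda=R=1$, $\ts=1/2$, $\delta=1/4$ and $T=N$ large. In the first round offer only arm $1$, and give all clients the same uniform random sign as noise. Afterwards offer both arms, with zero noise. Each $\eta_t$ is $1$-sub-Gaussian given its client's own history and arm. Every step $t<N$ calls a synchronization, because $w_t\ge1/t$. Lemma~\ref{lem:dict} does not use Eq~\eqref{eq:noise}, so with probability at least $3/8>\delta$ the sign is negative and $\cE$ holds. After the first round the dictionary is then nonempty, and each client's model contains at least $N-1$ rewards, all equal to $-1/2$. The index of arm $1$ is $-1/2+O(\sqrt{\ln N/N})$, while that of arm $0$ is zero. So arm $0$ is played from then on, and the regret is $N(T-1)/2$.

\end{document}
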